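# A Square-Root Law for Weak Generalized Feedback in the Degraded Gaussian Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much weak overhearing between two trusted users adds to the secrecy sum capacity of a Gaussian multiple access channel. The eavesdropper is degraded: its gains are a fixed fraction $\gamma\in(0,1)$ of the receiver's. For weak links, the Gaussian decode-and-forward regions of Tang, Liu, Spasojević and Poor give no increase in sum rate. Noiseless links of the same capacity give an increase at most linear in the total link signal-to-noise ratio $s$. We prove that, for fixed powers, the true increase is of order $\sqrt s$ as $s\to0$. When only one user overhears the other, we determine the coefficient exactly, as the supremum of a matrix problem over all dimensions. We also estimate this coefficient in closed form to within a factor of 7.

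## I. Introduction

Two wireless users who transmit to the same receiver usually hear something of each other. A faint signal carries few bits, so one expects it to be worth little. Secrecy changes this. Each user must already spend randomness to confuse the eavesdropper, and a noisy observation of its partner can supply that randomness.

Tang, Liu, Spasojević and Poor [1] introduced the multiple access channel with generalized feedback and confidential messages (MAC-GF-CM). They derived partial and full decode-and-forward regions, but no converse. Their model extends the wiretap channel [2], [3] and the Gaussian multiple access wiretap channel, whose secrecy sum capacity in the degraded case is due to Tekin and Yener [4]. Later work treats secrecy with noiseless conferencing [5], noiseless cribbing [6], noiseless output feedback [7], and generalized feedback to a single sender [8].

Without secrecy, outer bounds for noisy cooperation are given in [9], [10]. Lapidoth and Wigger [11] showed that noisy output feedback always helps. Noorzad, Effros and Langberg [12] obtained a square-root gain from a facilitator that has access to both messages. There is no such node in the MAC-GF-CM. To our knowledge, no earlier result determines the order of the secrecy gain from weak overhearing.

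In this paper, we determine that order for the Gaussian model of [1] with a degraded eavesdropper. The gain is $\Theta(\sqrt s)$, although the two links together have capacity at most $s/2$. With a single link we find the exact coefficient, by showing that linear processing of Gaussian signals, combined with binning, is optimal to first order among all codes. The coefficient for two active links, and converses for nondegraded gains, are left open.

Section II gives the model. Section III states the main results, and Section IV compares them with other forms of cooperation. Section V estimates the coefficient and gives a numerical example. The theorems are proved in the Appendix.

## II. System Model

We take the Gaussian channel of [1] with real signals. It has powers $P_t>0$, main gains $h_t>0$, feedback gains $h_{12},h_{21}$, and eavesdropper gains $g_t$. We assume that $g_t=\gamma h_t$ for $t=1,2$, with $0<\gamma<1$. After rescaling the inputs,

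$$
\begin{aligned}
Y_1&=c_2X_2+N_{21}, & Y&=X_1+X_2+N_1,\\
Y_2&=c_1X_1+N_{12}, & Z&=\sqrt\gamma\,(X_1+X_2)+N_2,
\end{aligned}\tag{1}
$$

where $c_1=\sqrt{h_{12}/h_1}$ and $c_2=\sqrt{h_{21}/h_2}$. The noises are independent, white and standard Gaussian. Boldface denotes a sequence of length $n$, and the power constraints are $E|\mathbf X_t|^2\le np_t$ with $p_t=h_tP_t$.

User $t$ chooses each input from its uniform message $W_t$, its private randomness, and the past values of $Y_t$. The messages and the private randomness are mutually independent. Write $W=(W_1,W_2)$. A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code of at least these rates has error probability at most $\epsilon$ and satisfies $H(W|\mathbf Z)\ge n(R_1+R_2-\epsilon)$. The supremum of achievable sum rates is $C_{\rm sum}$.

Logarithms are natural. Let $C(x)=\frac12\log(1+x)$ and

$$
F(x)=C(x)-C(\gamma x),\quad p=p_1+p_2,\quad \mu=\frac{1-\gamma}{1+\gamma p},\quad s=c_1^2p_1+c_2^2p_2 .
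$$

Without feedback, $C_{\rm sum}=F(p)$ [4]. We study the gain $G=C_{\rm sum}-F(p)\ge0$ for fixed $p_1,p_2,\gamma$.

One inequality is used throughout. Put $\mathbf S=\mathbf X_1+\mathbf X_2$ and $\Delta=I(\mathbf S;\mathbf Y|W)-I(\mathbf S;\mathbf Z|W)\ge0$. For every $\epsilon>0$ there are codes of arbitrarily large length with

$$
n(G-\epsilon)+\Delta\le\mu\,[\,I(\mathbf S;\mathbf Y)-nC(p)\,].\tag{2}
$$

To see this, note that Fano's inequality and the secrecy condition give codes with

$$
n(C_{\rm sum}-\epsilon)\le I(W;\mathbf Y)-I(W;\mathbf Z)=I(\mathbf S;\mathbf Y)-I(\mathbf S;\mathbf Z)-\Delta .
$$

If $I(\mathbf S;\mathbf Y)=nC(x)$, the entropy power inequality gives $I(\mathbf S;\mathbf Z)\ge nC(\gamma x)$, as in [3]. The map $C(x)\mapsto F(x)$ has the decreasing derivative $(1-\gamma)/(1+\gamma x)$. Bounding it by its tangent at $x=p$ yields (2).

## III. Channels with Weak Feedback

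We begin with a coding theorem in which neither user decodes anything.

**Theorem 1** (Feedback-Driven Binning). *Consider $m$ channel uses with finitely valued inputs satisfying $E|X_t^m|^2<mp_t$. Let $X_1^m$ be drawn without feedback, and let $X_{2i}$ be drawn from a kernel $\pi(x_{2i}|x_2^{i-1},y_2^{i-1})$. Suppose that $I(X_1^m;Y^m)>I(X_1^m;Z^m)$ and*

$$
I(X_2^m;Y^m|X_1^m)>I(X_2^m;Z^m|X_1^m)>I(X_2^m;Y_2^m|X_1^m).\tag{3}
$$

*Then*

$$
C_{\rm sum}\ge\frac1m\big[I(X_1^m,X_2^m;Y^m)-I(X_1^m,X_2^m;Z^m)\big].
$$

The last inequality in (3) says that user 2 may correlate its input with the feedback at no cost, up to the rate that it sacrifices for secrecy. This double use of a bin index comes from wiretap coding with side information [13]. We combine it with random binning in the form of [14] and with backward decoding [15]. Recycling of randomness across blocks also appears in [6].

**Theorem 2** (Square-Root Law). *For the degraded channel (1) and all $c_1,c_2\ge0$,*

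$$
G\le\mu\sqrt{\frac{s\,\min\{p_1,p_2\}}{1+p}} .
$$

*Moreover, $\liminf_{s\to0}G/\sqrt s>0$.*

For a single link we can identify the coefficient. Define

$$
J(K,L)=-\log\det(I-L^TK^{-1}L).
$$

Call a pair of real $m\times m$ matrices *admissible* if $K$ is symmetric, $L$ is strictly lower triangular, and

$$
LL^T\prec K\preceq pI,\qquad \operatorname{tr}K=mp_2,\qquad J(K,L)<\log\det(I+\gamma K).\tag{4}
$$

Let $\kappa$ be the supremum, over all $m$ and all admissible pairs, of

$$
\frac1m\operatorname{tr}\big((pI-K)L\big)=-\frac1m\operatorname{tr}(KL).
$$

**Theorem 3** (One Link). *For the degraded channel (1) with $c_2=0$,*

$$
C_{\rm sum}=F(p)+\frac{\mu\,\kappa}{1+p}\,c_1+o(c_1)\qquad\text{as }c_1\to0 .
$$

Here $K$ and $pI-K$ are, to leading order, the covariances of users 2 and 1. Each input has memory, while their sum is white. The matrix $L$ is the causal filter that user 2 applies to its feedback, as in the linear inner codes of [11]. The memory of user 1 makes the filtered feedback correlated with its present input. The last condition in (4) is the randomness budget (3).

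The main difficulty is the converse. A few shared bits can correlate the inputs strongly without raising the rate, so their covariance alone gives no useful bound. We first condition on a variable that removes this correlation at no cost. We then show that the remaining correlation is linear to first order. The conditioning is related to wringing [16] and to measure decompositions by Gaussian observation [17], [18].

## IV. Some Consequences of the Results

### A. Decode-and-Forward

Adding the constraints in [1, Theorem 3] gives, in the notation of that paper,

$$
R_1+R_2\le C(h_1P_{10}+h_2P_{20})+C(h_{12}P_{12})+C(h_{21}P_{21})-C(\gamma p),
$$

where $P_{10}+P_{12}\le P_1$ and $P_{20}+P_{21}\le P_2$. The same bound holds for [1, Theorem 4].

Suppose that $c_1^2,c_2^2\le1/(1+p)$. The two middle terms then total at most $(h_1P_{12}+h_2P_{21})/(2(1+p))$. Since $C'\ge1/(2(1+p))$ on $[0,p]$, the sum rate is at most $F(p)$. Both regions therefore miss the entire gain in Theorem 2.

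*Remark 1:* The proof of Theorem 1 does not use proportionality of the gains. Fix weak links and an input law for which its rate exceeds $F(p)$. That rate, the quantities in its strict hypotheses, and the sum rates of [1] are continuous in $(g_1,g_2)$. Hence the strict improvement persists on an open set of eavesdropper gains.

### B. Conferencing Encoders

Replace the links by a secret, noiseless, interactive conference of total rate $R_c$. Given the transcript, the inputs are independent. Thus $I(\mathbf S;\mathbf Y)\le nR_c+nC(p)$, and the argument for (2) bounds the gain by $\mu R_c$.

The links in (1) have total capacity at most $s/2$. As $s\to0$, they are therefore worth an unbounded factor more than bit pipes of the same capacity. Dikaliotis et al. [19] state that an untapped link can be replaced by such a pipe in networks of point-to-point wiretap channels. That replacement does not extend to networks containing a multiple access wiretap channel.

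### C. No Eavesdropper

Without secrecy the gain is at most linear, in agreement with [9]. Indeed, $I(W;\mathbf Y_1,\mathbf Y_2)\le ns/2$, and the inputs are independent given $(\mathbf Y_1,\mathbf Y_2)$. Giving both sequences to the receiver shows that $R_1+R_2\le C(p)+s/2$. The square-root term is thus an effect of the secrecy constraint.

## V. The Coefficient

We have no closed form for $\kappa$, but the following estimate holds uniformly in the parameters.

**Theorem 4** (Closed-Form Estimate). *Let $p_1,p_2>0$, $0<\gamma<1$, and*

$$
\kappa^*=\sqrt p\,\min\Big\{p_1,\;p_2,\;p_2\sqrt{\gamma p_1/2}\Big\}.
$$

*Then $\kappa^*/7\le\kappa\le\kappa^*$.*

As a numerical example, take $h_1=h_2=0.6$, $g_1=g_2=0.2$, $P_1=P_2=1$ and $h_{21}=0$. The regions of [1] give no sum-rate gain for $h_{12}\le0.27$, and a bit pipe gives at most $0.24\,h_{12}$ nats. By Theorems 3 and 4 and the sharper lower bound (16), the true gain is $(a+o(1))\sqrt{h_{12}}$ nats, with $0.017<a<0.059$.

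## Appendix

We write $X,V,T,N$ for vectors of the variables $X_1,X_2,Y_2,N_{12}$, and drop boldface. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\operatorname{mmse}(X|U)=E|X-E[X|U]|^2$. The vectors $N',N''$ are fresh standard Gaussian noises. We use the I-MMSE identity [20]:

$$
\frac{d}{du}I(X;\sqrt uX+N'|U)=\tfrac12\operatorname{mmse}(X|U,\sqrt uX+N').
$$

### Proof (Theorem 1)

We use two standard facts about random binning; see [14], [21]. Let $(\xi^\ell,\zeta^\ell)$ be i.i.d. with $\xi$ finitely valued, and let $f$ be a uniformly random map from $\xi^\ell$ to binary strings of rate $R$. As $\ell\to\infty$, on average over $f$:

- If $R<H(\xi|\zeta)$, then $f(\xi^\ell)$ is uniform and independent of $\zeta^\ell$, up to vanishing total variation.
- If $R>H(\xi|\zeta)$, then $\xi^\ell$ can be recovered from $(f(\xi^\ell),\zeta^\ell)$ with vanishing error probability.

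Both rest on the law of large numbers for $-\log\Pr(\xi|\zeta)$, so $\zeta$ may be a real vector.

**Code Construction:** There are $B$ blocks, each holding $\ell$ copies of the $m$-letter system. A block is sent in $m$ phases, and phase $i$ carries the $i$th coordinate of every copy. We write $X^{(b)},V^{(b)},\dots$ for the sequences in block $b$. In the *reference system*, all $B\ell$ copies are i.i.d. with the law in the theorem.

Fix a small $\delta>0$ and choose the following maps at random:

- $\alpha$ acts on $X^{(b)}$ and has rate $H(X|Z)-\delta$. Its prefix $\alpha'$ has rate $H(X|Y)+\delta$.
- $\phi$ acts on $V^{(b)}$ and has rate $H(V|X,Z)-\delta$. Its prefix $\phi'$ has rate $H(V|X,Y)+\delta$.
- $\psi_i$ acts on phase $i$ of $V^{(b)}$. It is empty or has rate below $H(V_i|V^{i-1},T^{i-1})$. The concatenation $\psi=(\psi_1,\dots,\psi_m)$ has the same length as $\phi$.

The last choice is possible because, by causality and (3),

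$$
\sum_iH(V_i|V^{i-1},T^{i-1})=H(V|X,T)>H(V|X,Z).
$$

Fix maps for which all the corresponding binning conclusions hold as $\ell\to\infty$.

**Encoding:** User 1 holds independent uniform strings $M_{1,b}$ for $1\le b\le B$. It draws $X^{(b)}$ from the reference law conditioned on $\alpha(X^{(b)})=M_{1,b}$.

User 2 holds independent uniform strings $M_{2,b}$ for $2\le b\le B$. In block 1 it follows the reference kernels. In later blocks it enforces

$$
\psi(V^{(b)})\oplus\phi(V^{(b-1)})=M_{2,b}\tag{5}
$$

by conditioning the kernel of phase $i$ on the required value of $\psi_i$. This rule is causal. If a conditioning event has probability zero, the user sends any sequence from its alphabet.

The prefixes of $M_{1,b}$ and $M_{2,b}$ that correspond to $\alpha'$ and $\phi'$ are public and will be fixed below. The remaining bits are the messages. After block $B$, user 2 sends $\phi'(V^{(B)})$ with an ordinary channel code while user 1 is silent. This takes $O(\ell)$ channel uses, with a constant independent of $B$.

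**Decoding:** The receiver recovers each $X^{(b)}$ from $Y^{(b)}$ and $\alpha'$. It then recovers $V^{(B)}$ using $\phi'(V^{(B)})$. Once $V^{(b)}$ is known, the public part of (5) gives $\phi'(V^{(b-1)})$, and hence $V^{(b-1)}$. The decoded sequences determine all the messages.

**Error Analysis:** In the reference system, define $M_{1,b}=\alpha(X^{(b)})$, and define $M_{2,b}$ by (5). Each input can be sampled by first drawing its bin value given the past, and then drawing the input given that value. The bin value is asymptotically uniform given the past. The actual code differs only in making it exactly uniform.

There are at most $B(m+1)$ such steps, so the total variation between the two systems vanishes. The decoding error vanishes in the reference system, and hence also in the actual one.

**Equivocation:** In the reference system, the strings $M_{1,b}$ are asymptotically uniform and independent of all the $Z$ blocks. Also, $\phi(V^{(b-1)})$ is asymptotically uniform given all $X$ blocks, all $Z$ blocks and $V^{(b)},\dots,V^{(B)}$. The same is then true of $M_{2,b}$. These conditioning variables determine all of user 1's strings and all later strings of user 2.

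Taking $b=B,\dots,2$ in turn shows that all strings are jointly uniform and independent of the $Z$ blocks, up to vanishing total variation. The strings have $O(B\ell)$ bits. Hence, for fixed $B$, the leakage given the public bits is $o(\ell)$ in the actual system. The final transmission adds at most $O(\ell)$.

The empirical powers in the $B$ blocks are bounded and converge in probability to values below $p_t$. By Markov's inequality, some value of the public bits meets the error, leakage and power requirements together. Letting $\ell\to\infty$, then $B\to\infty$, and then $\delta\to0$ gives the stated rate. ∎

### Proof (Theorem 2)

Take a code satisfying (2), and consider the functional

$$
\operatorname{mmse}(X|Q)+2(1+p)\,I(X;Q)
$$

over all random vectors $Q$ jointly distributed with $X$. A constant $Q$ gives at most $np_1$. Choose $Q$ whose value is at most $np_1$ and within 1 of the infimum. Generate it from $X$, conditionally independently of everything else. Put

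$$
\tilde X=X-E[X|Q],\qquad\Gamma=E\langle\tilde X,V\rangle .
$$

For every random vector $U$, the pair $(Q,U)$ competes in the infimum. Therefore

$$
E\big|E[\tilde X|Q,U]\big|^2\le2(1+p)\,I(X;U|Q)+1.\tag{6}
$$

The choice of $Q$ also gives

$$
\operatorname{mmse}(S|Q)\le E|\tilde X+V|^2\le np-2(1+p)I(X;Q)+2\Gamma.\tag{7}
$$

We have $I(S;Y)\le I(X;Q)+nC(\operatorname{mmse}(S|Q)/n)$. Bound $C$ by its tangent at $p$ and apply (7). The terms in $I(X;Q)$ cancel, leaving

$$
I(S;Y)\le nC(p)+\frac{\Gamma}{1+p}.\tag{8}
$$

A user's *view* consists of its message, private randomness and feedback. If the same encoders are run with $c_1=c_2=0$, the two views are independent. By the chain rule, the relative entropy of their true joint law from this product law is $\frac12(c_1^2E|X|^2+c_2^2E|V|^2)$. Hence

$$
I(X;V|Q)\le I(X;V)\le ns/2 .
$$

Applying (6) with $U=V$ and the Cauchy–Schwarz inequality gives

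$$
|\Gamma|\le\sqrt{np_2\big((1+p)ns+1\big)}.\tag{9}
$$

Combine (2), (8) and (9), and let $n\to\infty$ and $\epsilon\to0$. This proves the upper bound with $p_2$ in place of the minimum. Exchanging the users gives it with $p_1$.

For the lower bound, one link accounts for at least half of $s$, and the other link can be ignored. The claim then follows from Theorems 3 and 4, whose proofs do not use it. ∎

### An Approximation Lemma

**Lemma 1.** *Consider a sequence of random pairs $(K,L)$, whose size $m$ may vary along the sequence. Suppose that $L$ is strictly lower triangular, $LL^T\preceq K\preceq pI$, and $E\operatorname{tr}K/m\to p_2$. Suppose also that, for every $\eta\in(0,1)$,*

$$
\limsup\frac1mE\big[J(K+\eta I,L)-\log\det(I+\gamma K)\big]\le0 .
$$

*Then $\limsup\,\big(-E\operatorname{tr}(KL)/m\big)\le\kappa$.*

*Proof:* Fix a small $\delta>0$ and put $\eta=\delta p_2/2$. All the normalized quantities above are bounded. Taking block-diagonal sums of many independent samples and using the law of large numbers, we may assume that the pairs are deterministic. Set

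$$
\hat K=(1-\delta)K+\delta aI,\qquad\hat L=(1-\delta)L,
$$

where $a$ is chosen to make $\operatorname{tr}\hat K=mp_2$. Then $a\to p_2$, so eventually $p_2/2\le a\le p$. It follows that $\hat L\hat L^T\prec\hat K\preceq pI$ and $\hat K\succeq(1-\delta)(K+\eta I)$. Convexity of $-\log(1-x)$ and concavity of $\log\det$ give

$$
\begin{aligned}
J(\hat K,\hat L)&\le(1-\delta)J(K+\eta I,L),\\
\log\det(I+\gamma\hat K)&\ge(1-\delta)\log\det(I+\gamma K)+\delta m\log(1+\gamma p_2/2).
\end{aligned}
$$

Thus $(\hat K,\hat L)$ is eventually admissible. Since $\operatorname{tr}L=0$, its objective is $(1-\delta)^2$ times that of $(K,L)$. Let $\delta\to0$. ∎

### Proof (Theorem 3)

Write $c=c_1$, so that $T=cX+N$.

**Achievability:** Fix an admissible pair and put $K_1=pI-K$. Let $X\sim\mathcal N(0,K_1)$ and

$$
V=\beta(LT+N^*),\qquad\beta=(1+c^2pp_1/p_2)^{-1/2},
$$

where $N^*\sim\mathcal N(0,K-LL^T)$ is independent of $(X,N)$. This rule is strictly causal. Since $LL^T\preceq pI$, it satisfies $E|V|^2\le mp_2$. Moreover,

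$$
2I(V;T|X)=J(K,L),\qquad2I(V;Z|X)=\log\det(I+\gamma\beta^2K).
$$

By (4), the last inequality in (3) holds for small $c$. The other two information inequalities in Theorem 1 hold because $\gamma<1$, $K\succ0$, $K_1\ne0$, and $I+c\beta L$ is invertible.

To obtain finite alphabets, round $X$ toward zero on a finite grid, form $T$ and $V$ from the rounded vector, and round $V$ likewise. Rounding is coordinatewise, so causality is preserved, and the power constraints become strict. By data processing, $2I(V;T|X)\le J(K,L)$ still holds. The other mutual informations converge as the grid becomes fine and large. This uses the fact that the output entropy of a Gaussian channel is locally Lipschitz in the mean-square distance between inputs [22].

The covariance of the unrounded sum is $pI+c(LK_1+K_1L^T)+O(c^2)$. Let $\sigma_i$ be its eigenvalues. Theorem 1 gives

$$
C_{\rm sum}\ge\frac1m\sum_iF(\sigma_i)=F(p)+\frac{2cF'(p)}m\operatorname{tr}(K_1L)+O(c^2).
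$$

Since $2F'(p)=\mu/(1+p)$, we obtain $\liminf_{c\to0}G/c\ge\mu\kappa/(1+p)$.

**Converse:** For each $c\in(0,1)$, take a code of length $n\ge c^{-3}$ satisfying (2) with $\epsilon=c^2$. Choose $Q$ as in the proof of Theorem 2. Below, implied constants depend only on $p_1,p_2,\gamma$, and $o(n)$ means $n$ times a quantity that vanishes with $c$. From (2), (8), (9) and $G\ge0$,

$$
\Gamma=O(cn),\qquad\Delta=O(cn),\qquad I(S;Y)\ge nC(p)-O(c^2n).\tag{10}
$$

By (2) and (8), it suffices to prove that $\Gamma\le c\,(n\kappa+o(n))$. Note that $N$ is independent of $(W,X,Q)$, because $c_2=0$.

**Step 1 (An Auxiliary Observation):** Let $e(u)=\operatorname{mmse}(X|Q,\sqrt uX+N')$, and let $K^{(u)}$ be the corresponding conditional covariance matrix. By (6),

$$
e(0)-e(u)\le(1+p)p_1un+1.\tag{11}
$$

Linear estimation from a further observation at signal-to-noise ratio $h$ gives

$$
e(u)-e(u+h)\ge h\,E\operatorname{tr}\big[(K^{(u)})^2(I+hK^{(u)})^{-1}\big].
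$$

Hence $-e'(u)\ge E\|K^{(u)}\|_F^2$ almost everywhere. Integrating over $[c,2c]$ and using (11), we find $r\in[c,2c]$ with $E\|K^{(r)}\|_F^2=O(n)$. Put $\Theta=(Q,\sqrt rX+N')$ and

$$
K_1=\operatorname{Cov}(X|\Theta)=K^{(r)},\qquad K_2=\operatorname{Cov}(V|\Theta),\qquad L=E[VN^T|\Theta].
$$

Given $\Theta$, the vector $N$ is standard Gaussian, so $LL^T\preceq K_2$. For $j\ge i$, the $j$th coordinate of $N$ is independent of $(V_i,\Theta)$. Thus $L$ is strictly lower triangular.

**Step 2 (Linearization):** We show that

$$
\Gamma=c\,E\operatorname{tr}(K_1L)+O(c^{3/2}n).\tag{12}
$$

For $0\le\rho<1$, let

$$
U_\rho=\sqrt rX+\rho N+\sqrt{1-\rho^2}\,N'.
$$

The law of $(X,Q,U_\rho)$ does not depend on $\rho$, and $\Theta=(Q,U_0)$. Define

$$
f(q,u)=E[\tilde X|Q=q,U_0=u],\qquad\varphi(\rho)=E\langle f(Q,U_\rho),V\rangle .
$$

By (11), $E|f(Q,U_\rho)|^2=O(cn)$.

Let $\rho_*=c/\sqrt r\le\sqrt c$. The vector $T-\rho_*U_{\rho_*}$ consists only of Gaussian noise, and it is uncorrelated with the noise in $U_{\rho_*}$. It is therefore independent of $(X,Q,U_{\rho_*})$. Since $V$ is generated from $T$ and independent randomness, it follows that $\varphi(\rho_*)=\Gamma$.

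Now condition on $(X,Q)$. Then $f(Q,U_\rho)$ and $E[V|T]$ are functions of two standard Gaussian vectors with correlation $\rho$. Expanding both in Hermite polynomials and averaging over $(X,Q)$ gives

$$
\varphi(\rho)=\sum_{d\ge0}a_d\rho^d,\qquad\sum_d|a_d|\le\sqrt{E|f|^2\,E|V|^2}=O(\sqrt c\,n).
$$

At $\rho_*$, the terms with $d\ge2$ contribute $O(c^{3/2}n)$.

For $d=1$, the Jacobian of $f(q,\cdot)$ is $\sqrt r$ times the conditional covariance of $X$. Gaussian integration by parts gives

$$
a_1=\sqrt r\,E\operatorname{tr}\big(E[K_1|X,Q]\;E[VN^T|X,Q]\big)=\sqrt r\,E\operatorname{tr}(K_1L).
$$

The second equality holds because $U_0$ and $(V,N)$ are independent given $(X,Q)$. All terms are integrable, since $E\|K_1\|_F^2<\infty$. Thus $a_1\rho_*$ is the main term in (12).

For $d=0$, we have $a_0=E\langle E[f(\Theta)|Q,T],V\rangle$. Draw $T^*$ from the conditional law of $T$ given $\Theta$, conditionally independently of $X$. Then $E[f(\Theta)|Q,T]$ has the same law as $E[\tilde X|Q,T^*]$. By data processing, the I-MMSE identity and (11),

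$$
\begin{aligned}
I(X;T^*|Q)\le I(U_0;T|Q)&=I(X;T|Q)-I(X;T|Q,U_0)\\
&=\frac12\int_0^{c^2}[e(u)-e(u+r)]\,du=O(c^3n).
\end{aligned}
$$

Applying (6) to $T^*$ and using $n\ge c^{-3}$ gives $|a_0|=O(c^{3/2}n)$. This proves (12).

**Step 3 (The Sum Is Nearly White):** Let $\sigma_i$ be the eigenvalues of $\operatorname{Cov}(S|\Theta)$, and put $u_i=(\sigma_i-p)/(1+p)$. We have

$$
I(S;Y)\le I(X;Q)+I(X;U_0|Q)+nC(p)+\tfrac12E\sum_i\log(1+u_i).
$$

By (7), $\frac12E\sum_iu_i\le\Gamma/(1+p)-I(X;Q)$. Together with (10) and $I(X;U_0|Q)=O(cn)$, this gives

$$
E\sum_i\big[u_i-\log(1+u_i)\big]=O(cn).
$$

Each summand is at least $|u_i|-\log(1+|u_i|)$, which is convex and strictly increasing in $|u_i|$. Jensen's inequality yields $E\|\operatorname{Cov}(S|\Theta)-pI\|_1=o(n)$.

Next, $X$ and $V$ are independent given $(\Theta,T)$. Therefore

$$
E\|\operatorname{Cov}(X,V|\Theta)\|_1\le\sqrt{np_2\,[e(0)-e(r+c^2)]}=o(n).
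$$

We conclude that

$$
E\|K_1+K_2-pI\|_1=o(n).\tag{13}
$$

Since $E\operatorname{tr}K_t\le np_t$ for both users, this also gives $E\operatorname{tr}K_2=np_2-o(n)$.

**Step 4 (The Randomness Budget):** Fix $\eta\in(0,1)$ and let

$$
i(\lambda)=I(V;\sqrt\lambda V+N''|W,X,\Theta),\qquad\bar e(\lambda)=\operatorname{mmse}(S|W,\sqrt\lambda S+N'').
$$

The function $\bar e$ is nonincreasing, and its integral over $[\gamma,1]$ is $2\Delta$. Further conditioning reduces estimation error, so $2i'(\lambda)\le\bar e(\lambda)$. Hence

$$
i(1/\eta)\le i(\gamma)+\frac{\Delta}{\eta(1-\gamma)} .
$$

The Gaussian entropy bound gives $2i(\gamma)\le E\log\det(I+\gamma K_2)$. On the other side,

$$
2i(1/\eta)\ge2I(N;V+\sqrt\eta N''|\Theta)\ge E\,J(K_2+\eta I,L).
$$

The first inequality uses data processing and the independence of $N$ from $(W,X,\Theta)$. The second holds because the best linear estimate of $N$ has error covariance $I-L^T(K_2+\eta I)^{-1}L$. By (10),

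$$
E\,J(K_2+\eta I,L)\le E\log\det(I+\gamma K_2)+O(cn/\eta).\tag{14}
$$

**Step 5 (Causal Truncation):** Some eigenvalues of $K_2$ may exceed $p$. We remove the excess while keeping $L$ triangular. Let $A$ be the lower triangular Cholesky factor in

$$
AA^T=I+(K_2/p-I)_+,
$$

where $(\cdot)_+$ denotes the positive part of a symmetric matrix. Put $D=A^{-1}$, $K'=DK_2D^T$ and $L'=DL$. Then $L'$ is strictly lower triangular. Since $K_2\preceq pAA^T$, we have $L'L'^T\preceq K'\preceq pI$.

The matrix $D$ is a contraction, so $A_{ii}\ge1$. Consequently,

$$
\|L-L'\|_F^2\le\|(I-D)K_2^{1/2}\|_F^2\le p\|A-I\|_F^2\le p\operatorname{tr}(AA^T-I)=\operatorname{tr}(K_2-pI)_+ .
$$

Because $K_1\succeq0$, the last quantity has expectation $o(n)$ by (13). Also,

$$
E\|K'-K_2\|_1\le2E\big[\|(I-D)K_2^{1/2}\|_F\,\|K_2^{1/2}\|_F\big]=o(n).\tag{15}
$$

Thus replacing $K_2$ by $K'$ changes the expectations of its trace and of $\log\det(I+\gamma K_2)$ by $o(n)$. Moreover, $K'+\eta I\succeq D(K_2+\eta I)D^T$, so $J(K'+\eta I,L')\le J(K_2+\eta I,L)$. By (14), the pairs $(K',L')$ satisfy the hypotheses of Lemma 1 along every sequence $c\to0$.

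Finally, since $\operatorname{tr}L'=0$,

$$
\operatorname{tr}(K_1L)=\operatorname{tr}\big(K_1(L-L')\big)+\operatorname{tr}\big((K_1+K'-pI)L'\big)-\operatorname{tr}(K'L').
$$

The first term has expectation $o(n)$, by the Cauchy–Schwarz inequality and $E\|K_1\|_F^2=O(n)$. The second has expectation $o(n)$ by (13) and (15), because $L'$ has operator norm at most $\sqrt p$. By Lemma 1, the expectation of $-\operatorname{tr}(K'L')$ is at most $n\kappa+o(n)$. Substituting into (12) completes the converse. ∎

### Proof (Theorem 4)

**Upper Bound:** For an admissible pair, $L$ has operator norm at most $\sqrt p$. The two forms of the objective are therefore at most $\sqrt p\,p_1$ and $\sqrt p\,p_2$, respectively.

The objective also equals $\frac1m\operatorname{tr}((p_2I-K)L)$. We have $\|K-p_2I\|_F^2\le mp_1p_2$, and at most half of this squared norm lies below the diagonal. By (4),

$$
\|L\|_F^2\le p\operatorname{tr}(L^TK^{-1}L)\le pJ(K,L)\le m\gamma pp_2 .
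$$

The Cauchy–Schwarz inequality now gives $\kappa\le\sqrt p\,p_2\sqrt{\gamma p_1/2}$.

**Lower Bound:** Put $q=\min\{p_1,p_2\}$, $y=\gamma pp_2/q$ and $\theta=\sqrt{y/(1+y)}$. With probability $2q/p$, take

$$
K=p\begin{pmatrix}1/2&-1/\sqrt8\\-1/\sqrt8&1/2\end{pmatrix},\qquad
L=\frac{\theta\sqrt p}{2}\begin{pmatrix}0&0\\1&0\end{pmatrix}.
$$

This pair satisfies $LL^T\prec K\preceq pI$ and $J(K,L)=\log(1+y)$. Otherwise take $L=0$, with $K=0$ if $p_2\le p_1$ and $K=pI$ if $p_2>p_1$. Then $E\operatorname{tr}K=2p_2$. Using concavity of the logarithm twice, for every $\eta>0$,

$$
E\,J(K+\eta I,L)\le\frac{2q}p\log(1+y)\le\frac{2p_2}p\log(1+\gamma p)\le E\log\det(I+\gamma K).
$$

Lemma 1, applied to the constant sequence, gives

$$
\kappa\ge\frac{q\,\theta\sqrt p}{4\sqrt2}.\tag{16}
$$

Since $p_1p_2\le qp$, we have $\kappa^*\le q\sqrt p\,\min\{1,\sqrt{y/2}\}$. Also, $\theta\ge\sqrt{2/3}\,\min\{1,\sqrt{y/2}\}$. Hence $\kappa\ge\kappa^*/(4\sqrt3)\ge\kappa^*/7$. ∎
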